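\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Gaussian Process Behaviour\\ in Wide Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random fully connected network of fixed depth converges in distribution to a Gaussian process when its hidden layers grow simultaneously, at arbitrary rates. \citet{Matthews2018} proved this for every continuous nonlinearity of at most linear growth. We give a proof of their full theorem in about a page. By Jensen's inequality, the characteristic function of a layer is at least that of the Gaussian with the same covariance, and at most that obtained by narrowing the preceding layer to a fixed width $m$. The two bounds meet when first the earlier widths and then $m$ tend to infinity. The proof uses no central limit theorem, no law of large numbers for the empirical covariance, and no moment above the second. Small additions extend it to polynomially bounded nonlinearities, or to non-Gaussian weights with only a finite variance.
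\end{abstract}

\section{Introduction}

The Gaussian process limit is the starting point for much of the theory of wide neural networks, whether they are viewed as Bayesian priors or as initial conditions for training. It is therefore useful to have a proof that can be given in full in a first course on the subject.

With one hidden layer the units are independent, and the limit follows from the central limit theorem \citep{Neal1996}. With several hidden layers the same reasoning applies if the widths are sent to infinity one at a time, starting nearest the input \citep{Lee2018}. The difficulty arises when the widths grow together, for then each unit sums a growing number of dependent terms. \citet{Matthews2018} settled this case, and their theorem is the subject of this paper.

\subsection{Our contributions}

We prove their theorem (Theorem~\ref{thm:main} below) without estimating the dependence between units. Narrowing a layer can only increase the characteristic function of the next one. The simultaneous limit is therefore bounded above by a sequential limit, in which the units are independent. A matching lower bound involves just one unit.

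Apart from two lemmas, each proved here in a few lines, the argument is a single short induction. It relies on Jensen's inequality, monotone and dominated convergence, and two textbook criteria for weak convergence, which we state in Section~\ref{sec:weak}. Section~\ref{sec:relax} gives two extensions, neither of which is needed for the main theorem.

\subsection{Related work}

The original proof of \citet{Matthews2018} adapts the central limit theorem of \citet{Blum1958} for exchangeable arrays, and verifies its conditions through uniform bounds on eighth moments. From that paper we keep the induction over layers, the linear projections and the emphasis on exchangeability.

Most later proofs use the fact that a layer is Gaussian conditionally on the previous one, an observation found in \citet{Lee2018} which we also use. Their main task is then to show that the random conditional covariance becomes deterministic. \citet{Novak2019} do this for convolutional networks, and \citet{Yang2019} proves a law of large numbers for much more general architectures. \citet{Hanin2023} gives a particularly direct version. He shows that the variance of every polynomially bounded average over a layer vanishes, using square roots of random covariance matrices, Skorokhod's representation and control of higher moments. \citet{Bracale2021} work, as we do, with characteristic functions. They take equal widths and continuous, polynomially bounded nonlinearities, and follow the random conditional law of the units through the network. \citet{Basteri2024} give a short induction in Wasserstein distance, which requires a Lipschitz nonlinearity and perturbation bounds for matrix square roots. Recently, \citet{Bassetti2026} have combined moment bounds of order above two, a conditional central limit theorem and a law of large numbers for exchangeable arrays.

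These papers obtain results that we do not, including rates and convergence in spaces of continuous functions. For Theorem~\ref{thm:main} itself, however, we can omit their central step. We never show that a random covariance or a random measure converges, and so we need none of the estimates that support such a step.

The inequalities we use are not new. That convex functions of exchangeable averages decrease in expectation with the sample size goes back to \citet{Marshall1965}. The closest idea in the neural network literature is due to \citet{Pleiss2021}. They use Jensen's inequality to compare the characteristic function of a deep Gaussian process with that of its Gaussian limit, and to study how width and depth affect its peak and tails. Their convergence result, by contrast, rests on the strong law of large numbers. To our knowledge, what is new here is that the two convexity bounds are by themselves enough to carry the induction for the simultaneous limit.

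\section{The deep wide limit}

\subsection{The network and the result for one hidden layer}

A network with input $x\in\R^M$, nonlinearity $\phi$ and $D\ge1$ hidden layers of widths $H_1,\dots,H_D$ has activations
\begin{align}
f^{(1)}_i(x)&=b^{(1)}_i+\sqrt{C_w^{(1)}}\sum_{j=1}^{M}\epsilon^{(1)}_{ij}x_j ,\label{eq:first}\\
f^{(\mu+1)}_i(x)&=b^{(\mu+1)}_i+\sqrt{\frac{C_w^{(\mu+1)}}{H_\mu}}\sum_{j=1}^{H_\mu}\epsilon^{(\mu+1)}_{ij}\,\phi\big(f^{(\mu)}_j(x)\big),\qquad \mu=1,\dots,D.\label{eq:next}
\end{align}
The variables $\epsilon^{(\mu)}_{ij}\sim\mathcal N(0,1)$ and $b^{(\mu)}_i\sim\mathcal N(0,C_b^{(\mu)})$ are all independent. The constants $C_w^{(\mu)},C_b^{(\mu)}\ge0$ do not depend on the widths. The output is $(f_i^{(D+1)})_{i\le L}$ for a fixed $L$. Following \citet{Matthews2018}, we let $i$ range over $\N$ in every layer. The surplus units feed into nothing, so the output is unchanged.

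The units of the first layer are independent and identically distributed. For $D=1$ the Gaussian limit is thus an instance of the multivariate central limit theorem, as \citet{Neal1996} observed. Units in later layers share their random inputs and are in general dependent.

\subsection{Weak convergence of random functions}\label{sec:weak}

On a countable set of inputs, the output is a random element of $\R^\N$, which we equip with the metric
\[
\rho(y,y')=\sum_{s\ge1}2^{-s}\min(1,|y_s-y'_s|).
\]
We use two standard criteria. First, in a separable metric space, $U_n\to U$ in distribution if $\E F(U_n)\to\E F(U)$ for all bounded Lipschitz $F$ \citep[Theorem 11.3.3]{Dudley2002}. Replacing all coordinates after the $s$th by zero moves a point by at most $2^{-s}$ in $\rho$, so each such $F$ is a uniform limit of bounded continuous functions of finitely many coordinates. Hence it suffices to prove convergence of the finite-dimensional marginals.

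Second, random vectors in $\R^d$ converge in distribution to $U$ if their characteristic functions converge pointwise to that of $U$. This is L\'evy's continuity theorem \citep[Theorem 5.3]{Kallenberg2002}.

\subsection{The linear envelope property and the kernel recursion}

\begin{definition}[Linear envelope]\label{def:envelope}
A function $\phi:\R\to\R$ has a linear envelope if, for some constant $c$, we have $|\phi(t)|\le c(1+|t|)$ for all $t\in\R$.
\end{definition}

The limit is defined recursively. Let $G^{(1)}$ have the law of $f^{(1)}_1$, which is the centred Gaussian process with covariance $K^{(1)}(x,x')=C_b^{(1)}+C_w^{(1)}x\cdot x'$. Let $G^{(\mu+1)}$ be the centred Gaussian process with covariance
\begin{equation}\label{eq:kernel}
K^{(\mu+1)}(x,x')=C_b^{(\mu+1)}+C_w^{(\mu+1)}\,\E\big[\phi(G^{(\mu)}(x))\,\phi(G^{(\mu)}(x'))\big].
\end{equation}
If $\phi$ has a linear envelope then, by induction, these kernels are finite and every activation of a finite network is square integrable. The kernels are positive semidefinite, and we allow them to be singular.

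\subsection{Convergence for any number of hidden layers}

Consider a sequence of networks in which the $n$th has widths $H_\mu=h_\mu(n)$. We write $f_i^{(\mu)}[n]$ for its activations.

\begin{theorem}[\citealp{Matthews2018}]\label{thm:main}
Let $\phi$ be continuous with a linear envelope, let $\mathcal X\subset\R^M$ be countable, and suppose that $h_\mu(n)\to\infty$ for each $\mu=1,\dots,D$. Then the output $\big(f_i^{(D+1)}[n](x)\big)_{i\le L,\,x\in\mathcal X}$ converges in distribution, with respect to $\rho$, to the centred Gaussian process with covariance $\delta_{ii'}K^{(D+1)}(x,x')$.
\end{theorem}

The original statement takes each $h_\mu:\N\to\N$ to be strictly increasing, which is a special case.

\section{Proof of the main theorem}\label{sec:proof}

We carry two facts from one layer to the next: any fixed number of units converge to independent copies of $G^{(\mu)}$, and the second moment of one unit converges. Lemma~\ref{lem:squeeze} traps the characteristic function of the next layer between two bounds. The first fact gives the limit of the upper bound. The two facts together give the limit of the lower bound, by way of Lemma~\ref{lem:growth}.

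Recall that random variables are \emph{exchangeable} if their joint law is invariant under permutations. We write $|\cdot|$ for the Euclidean norm and $\iota=\sqrt{-1}$.

\begin{lemma}[Convexity bounds]\label{lem:squeeze}
Let $Y_1,\dots,Y_H$ be nonnegative, integrable and exchangeable, and put $\bar Y_m=(Y_1+\dots+Y_m)/m$. Then for $1\le m\le H$,
\[
e^{-\E Y_1}\;\le\;\E\, e^{-\bar Y_H}\;\le\;\E\, e^{-\bar Y_m}.
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's. For the second, let $\bar Y_S$ be the mean of the $Y_j$ over an $m$-element set $S\subset\{1,\dots,H\}$. The average of $\bar Y_S$ over all such sets is $\bar Y_H$, so by convexity $e^{-\bar Y_H}\le\binom{H}{m}^{-1}\sum_S e^{-\bar Y_S}$. Take expectations, noting that each $\bar Y_S$ has the law of $\bar Y_m$.
\end{proof}

The second lemma is a standard consequence of Fatou's lemma. We include its proof for completeness.

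\begin{lemma}[Test functions of quadratic growth]\label{lem:growth}
Suppose that $X_n\to X$ in distribution in $\R^k$ and $\E|X_n|^2\to\E|X|^2<\infty$. If $\psi$ is continuous and $|\psi(u)|\le A(1+|u|^2)$ for some constant $A$, then $\E\psi(X_n)\to\E\psi(X)$.
\end{lemma}

\begin{proof}
For continuous $g\ge0$ and $R>0$, the function $\min(g,R)$ is bounded and continuous, so $\liminf_n\E g(X_n)\ge\E\min(g(X),R)$. Letting $R\to\infty$ gives $\liminf_n\E g(X_n)\ge\E g(X)$. Apply this to the two functions $g(u)=A(1+|u|^2)\pm\psi(u)$ and cancel the convergent quadratic term.
\end{proof}

Now fix $k$ inputs. From here on, $f_i^{(\mu)}[n]$ and $G^{(\mu)}$ denote the vectors in $\R^k$ of values at these inputs, and $K^{(\mu)}$ denotes the corresponding $k\times k$ matrix. We apply $\phi$ coordinatewise and write $\one=(1,\dots,1)$.

\begin{proposition}[Convergence of each layer]\label{prop:layers}
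Under the assumptions of Theorem~\ref{thm:main}, the following hold as $n\to\infty$ for each $\mu=1,\dots,D+1$.
\begin{enumerate}
\item[(a)] For every $r$, the vectors $f_1^{(\mu)}[n],\dots,f_r^{(\mu)}[n]$ converge jointly in distribution to $r$ independent copies of $G^{(\mu)}$.
\item[(b)] $\E\big|f_1^{(\mu)}[n]\big|^2\to\E\big|G^{(\mu)}\big|^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\mu=1$ the units are independent copies of $G^{(1)}$ for every $n$. Assume (a) and (b) for some $\mu\le D$. Abbreviate $f_j=f_j^{(\mu)}[n]$, $G=G^{(\mu)}$ and $H=h_\mu(n)$, and drop the superscript $\mu+1$ from $\epsilon$, $b$, $C_w$ and $C_b$. The $f_j$ are exchangeable, because permuting them amounts to permuting their i.i.d.\ rows of incoming weights and biases, which are independent of the earlier layers.

\emph{Projections.} Fix $\alpha_1,\dots,\alpha_r\in\R^k$. By \eqref{eq:next},
\begin{equation}\label{eq:T}
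T:=\sum_{i=1}^r\alpha_i\cdot f_i^{(\mu+1)}[n]
=\sum_{i=1}^r(\alpha_i\cdot\one)\,b_i+\sqrt{\frac{C_w}{H}}\sum_{i=1}^r\sum_{j=1}^H\big(\alpha_i\cdot\phi(f_j)\big)\,\epsilon_{ij}.
\end{equation}
Define
\[
\psi(u)=\frac12\sum_{i=1}^r\Big[C_b(\alpha_i\cdot\one)^2+C_w\big(\alpha_i\cdot\phi(u)\big)^2\Big],
\qquad
v=\E\psi(G)=\frac12\sum_{i=1}^r\alpha_i^\top K^{(\mu+1)}\alpha_i ,
\]
where the last equality is \eqref{eq:kernel}, and put $Y_j=\psi(f_j)$. Given $f_1,\dots,f_H$, the right side of \eqref{eq:T} is a sum of independent centred normal variables with total variance $2\bar Y_H$. Hence
\begin{equation}\label{eq:identities}
\E T^2=2\,\E Y_1,\qquad \E\, e^{\iota T}=\E\, e^{-\bar Y_H}.
\end{equation}

\emph{Proof of (b).} The function $\psi$ is continuous, and by the linear envelope it grows at most quadratically. The inductive hypothesis and Lemma~\ref{lem:growth} give
\begin{equation}\label{eq:mean}
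\E Y_1\to v,
\end{equation}
so $\E T^2\to2v$. Taking $r=1$ and summing over the $k$ coordinate vectors $\alpha_1$ gives (b) for layer $\mu+1$.

\emph{Proof of (a).} Fix $m$. For all large $n$ we have $H\ge m$, so Lemma~\ref{lem:squeeze} and \eqref{eq:identities} give
\begin{equation}\label{eq:squeeze}
e^{-\E Y_1}\;\le\;\E\, e^{\iota T}\;\le\;\E\prod_{j=1}^m e^{-\psi(f_j)/m}.
\end{equation}
Let $n\to\infty$. The left side tends to $e^{-v}$ by \eqref{eq:mean}. The product is a bounded continuous function of $f_1,\dots,f_m$, so by hypothesis (a) the right side tends to $\big(\E\, e^{-\psi(G)/m}\big)^m$.

Now let $m\to\infty$. Since $0\le m(1-e^{-y/m})\le y$ for $y\ge0$, dominated convergence gives $m\big(1-\E\, e^{-\psi(G)/m}\big)\to v$, and so $\big(\E\, e^{-\psi(G)/m}\big)^m\to e^{-v}$. Therefore $\E\, e^{\iota T}\to e^{-v}$. This is the characteristic function, at $(\alpha_1,\dots,\alpha_r)$, of $r$ independent $\mathcal N(0,K^{(\mu+1)})$ vectors. L\'evy's theorem gives (a) for layer $\mu+1$.
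\end{proof}

Part (a) with $\mu=D+1$ and $r=L$ shows that every finite-dimensional marginal of the output converges to the stated limit. By Section~\ref{sec:weak}, this proves Theorem~\ref{thm:main}. \hfill$\square$

\section{The role of the assumptions and ways to relax them}\label{sec:relax}

The right side of \eqref{eq:squeeze} is the characteristic function we would obtain by narrowing layer $\mu$ to $m$ units and rescaling its outgoing weights accordingly. It does not involve $H$, which explains why the relative growth rates of the layers are irrelevant.

The other assumptions are also easy to locate. Beyond making expectations finite, the linear envelope was used only for \eqref{eq:mean}, a statement about a single unit. Normality of the weights was used only for the second identity in \eqref{eq:identities}. Either assumption can be weakened.

\begin{theorem}[Extensions]\label{thm:ext}
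Theorem~\ref{thm:main} remains true under either one of the following changes.
\begin{enumerate}
\item[(i)] The linear envelope is replaced by $|\phi(t)|\le c(1+|t|^q)$ for some $q\ge1$.
\item[(ii)] Within each layer, the independent variables $\epsilon^{(\mu)}_{ij}$ have an arbitrary common law, not depending on $n$, with mean zero and variance one. The biases remain normal. The recursion \eqref{eq:kernel} starts from $G^{(1)}$ with the law of $f^{(1)}_1$, which need no longer be Gaussian.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ext}. Part (i) recovers the finite-dimensional result of \citet{Bracale2021}, for arbitrary widths. Part (ii) asks only for the moment that is needed to define the scaling. For comparison, \citet{Hanin2023} assumes that the weights have all moments, and \citet{Bassetti2026} assume a moment of order above two. \citet{Jung2021} cover symmetric weights of finite variance, with a bounded nonlinearity in their main theorem, and remark that earlier methods can be adapted to finite variance. Our point is how little the adaptation costs here.

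\section{Conclusions}

The convergence of wide deep networks to Gaussian processes follows from two applications of Jensen's inequality. One compares a wide layer with a single unit. The other compares it with a fixed number of units, and so reduces the simultaneous limit to the sequential one. Only weak convergence and a second moment have to be passed from layer to layer. The argument as given is qualitative: rates of convergence, and convergence in stronger topologies, require further estimates such as those in the work cited above.

\appendix

\section{Details of the proof of Theorem~\ref{thm:ext}}\label{app:ext}

We keep the notation of the proof of Proposition~\ref{prop:layers}.

\subsection{Polynomially bounded nonlinearities}

The kernels \eqref{eq:kernel} are finite because normal variables have all moments. We run the induction with statement (a) alone, for which we need only a new proof of \eqref{eq:mean}.

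For any input $x$ and integer $p\ge1$, conditional normality and the convexity of $y\mapsto y^p$ on $[0,\infty)$ give
\begin{align*}
\E\big|f_1^{(\mu+1)}[n](x)\big|^{2p}
&=(2p-1)!!\;\E\Big[\Big(\frac1H\sum_{j=1}^H\big(C_b+C_w\phi(f_j(x))^2\big)\Big)^{p}\Big]\\
&\le(2p-1)!!\;\E\Big[\big(C_b+C_w\phi(f_1(x))^2\big)^p\Big].
\end{align*}
The first layer is normal and $\phi$ is polynomially bounded. By induction on $\mu$, each moment of each activation is therefore bounded in $n$. In particular, $\sup_n\E Y_1^2<\infty$.

Hypothesis (a) gives $\E\min(Y_1,R)\to\E\min(\psi(G),R)$ for every $R>0$. Also $0\le\E Y_1-\E\min(Y_1,R)\le\E Y_1^2/R$. Letting $n\to\infty$ and then $R\to\infty$ proves \eqref{eq:mean}. \hfill$\square$

\subsection{Weights with finite variance}

The base case, exchangeability and the identity $\E T^2=2\,\E Y_1$ do not use normality of the weights. The proof of (b) is therefore unchanged. So is the argument following \eqref{eq:squeeze}, which shows that $\E\, e^{-\bar Y_H}\to e^{-v}$. It remains to prove that $\E\, e^{\iota T}-\E\, e^{-\bar Y_H}\to0$.

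Let $\chi$ be the characteristic function of $\epsilon_{11}$, and put $\Delta(t)=|\chi(t)-e^{-t^2/2}|$. Both $\chi(t)$ and $e^{-t^2/2}$ are characteristic functions of laws with mean zero and variance one. Each thus lies within $t^2/2$ of $1$, and equals $1-t^2/2+o(t^2)$ as $t\to0$. Hence $\Delta(t)\le t^2$ for all $t$, and $\Delta(t)=o(t^2)$ as $t\to0$.

Write $a_i(u)=\sqrt{C_w}\,\alpha_i\cdot\phi(u)$ and $B=\exp\big(-\frac12C_b\sum_i(\alpha_i\cdot\one)^2\big)\le1$. By \eqref{eq:T},
\[
\E\big[e^{\iota T}\mid f_1,\dots,f_H\big]=B\prod_{i=1}^r\prod_{j=1}^H\chi\Big(\frac{a_i(f_j)}{\sqrt H}\Big),
\qquad
e^{-\bar Y_H}=B\prod_{i=1}^r\prod_{j=1}^H e^{-a_i(f_j)^2/(2H)} .
\]
For complex numbers of modulus at most one, $|\prod_s z_s-\prod_s z'_s|\le\sum_s|z_s-z'_s|$. Since the $f_j$ have a common law, it follows that
\[
\big|\E\, e^{\iota T}-\E\, e^{-\bar Y_H}\big|\le\sum_{i=1}^r\E\Big[H\,\Delta\big(a_i(f_1)/\sqrt H\big)\Big].
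\]

Fix $R\ge1$. For all large $H$ we have $\Delta(t)\le t^2/R$ whenever $|t|\le R/\sqrt H$. Treating $|a|\le R$ and $|a|>R$ separately, we then obtain
\[
H\,\Delta\big(a/\sqrt H\big)\le\theta_R(a):=a^2\Big(\frac1R+\min\big(1,|a|/R\big)\Big)\qquad\text{for all }a\in\R .
\]
Each function $\theta_R\circ a_i$ is continuous and grows at most quadratically, so Lemma~\ref{lem:growth} gives
\[
\limsup_{n\to\infty}\big|\E\, e^{\iota T}-\E\, e^{-\bar Y_H}\big|\le\sum_{i=1}^r\E\,\theta_R\big(a_i(G)\big).
\]
Finally, $\theta_R(a)\le2a^2$, and $\theta_R(a)\to0$ as $R\to\infty$. Since $a_i(G)$ is square integrable, the right side tends to zero by dominated convergence. \hfill$\square$

\end{document}
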